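# The role of pseudogradient regularity in single neuron learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent, mirror descent and the GLM-tron all train a single neuron by weighting each residual with a pseudogradient $\xi$. For the first two methods, $\xi$ is the derivative of the activation. Existing dimension-free analyses either require $\xi$ to be Lipschitz or use only its upper and lower bounds. We determine how regular it has to be. Let $\omega$ be the modulus of continuity of $\xi$. We prove that, in every strongly convex geometry, training for time $T$ on $n$ noisy samples adds a term of order $\omega(T/n)^2$ to the guarantee of the GLM-tron. Under a monotonicity condition, we prove a matching lower bound for each individual $\xi$. In Euclidean geometry, with small steps and optimal stopping, the worst-case excess risk is of exact order
$$n^{-1/2}+\inf_{T\ge1}\left\{\frac1T+\omega\Big(\frac Tn\Big)^2\right\}.$$
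In particular, gradient descent attains the rate $n^{-1/2}$ on all $C^{1,\alpha}$ activations of positive slope if and only if $\alpha\ge1/2$. Below this threshold, the small-step rate is $n^{-2\alpha/(2\alpha+1)}$.

## 1 Introduction

Replacing the derivative of an activation by a more convenient function is a common device in the training of nonlinear models. The GLM-tron of Kakade et al. (2011) replaces it by a constant. It learns a noisy neuron to excess risk $O(n^{-1/2})$ in any dimension, although the square loss is nonconvex.

Boffi, Tu and Slotine (2020) placed this algorithm in a family called the Reflectron, indexed by a potential $\psi$ and a pseudogradient $\xi$. They showed how the potential shapes the generalization error. The pseudogradient enters their bounds only through constants $\gamma\le\xi\le B$, which suggests that it has no effect on the rate.

There is a reason to expect an effect. A full-batch method reuses its labels. After time $T$, the label of a sample may have moved that sample's own preactivation by about $T/n$. Positive and negative label errors are then weighted by values of $\xi$ that can differ by $\omega(T/n)$, where $\omega$ is the modulus of continuity of $\xi$. The noise no longer averages out, and the resulting bias should cost $\omega(T/n)^2$ in risk.

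In this work, we ask how regular a pseudogradient must be, and we show that this heuristic gives the exact answer. Neither direction is immediate. The dynamics are not contractive, so they could amplify the displacement $T/n$. Conversely, the bias is confined to a narrow range of preactivations, so the iterates could pass through it, or a stopping rule could avoid it.

**Outline of results.** We first prove an implicit regularization property of the continuous-time Reflectron. The part of $\psi$ that it spends on directions barely visible in the sample is $O(T^2/n)$. This yields a generalization bound for every strongly convex potential and every modulus $\omega$ (Theorem 3.1). The same bound holds in discrete time with a constant step size (Theorem 4.1).

We then prove a lower bound that holds at all iterations simultaneously (Theorem 5.1). Together, the two bounds determine the small-step Euclidean rate of each essentially monotone pseudogradient, with no logarithmic gap (Corollary 5.1). Two thresholds follow, and both persist at constant step sizes. The rate $n^{-1/2}$ requires Hölder exponent $1/2$. A corner in the activation must be smoothed over a width of order $n^{-1/4}$.

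### 1.1 Related work and significance

**Gradient methods for a single neuron.** Mei et al. (2018) analyze smooth activations in finite dimension. Foster et al. (2018) obtain the dimension-free rate $n^{-1/2}$ from uniform convergence of gradients, with constants that depend on a bound for $u''$. They also show that dimension-free uniform convergence of gradients fails for the ReLU. Our upper bound needs no second derivative. When $u''$ exists, it may grow like $n^{1/4}$ at no cost in the rate.

Theorem 4.1 of Boffi et al. (2020) and the noisy-teacher guarantee of Frei et al. (2020) state the rate $n^{-1/2}$ with no continuity assumption on $\xi$ or $u'$. Corollary 5.2 shows that these statements need a further hypothesis. The former assumes a bound on the noise term with $\xi$ evaluated at the true parameter, but its proof uses that bound at the current iterate. The two coincide for constant $\xi$, and that case is unaffected. So are the one-pass results of both papers and the agnostic results of Frei et al. Our proof retains their Lyapunov argument and supplies a new treatment of the noise.

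**Early stopping and data reuse.** Risk bounds for early-stopped mirror descent are known for convex objectives (Vaškevičius et al., 2020; Wegel et al., 2025; Paik et al., 2025). The closest idea to our upper bound is that of Amir et al. (2022), who apply uniform convergence near the population trajectory of gradient descent. Their argument relies on convexity and Euclidean geometry. Stability bounds for nonconvex losses assume smoothness (Nikolakakis et al., 2022), and mirror descent can be exponentially unstable (Vansover-Hager et al., 2026). We therefore avoid comparing trajectories.

A threshold at Hölder exponent $1/2$ also appears in the convex analysis of Lei and Ying (2020). There it affects the number of iterations, and smaller steps restore the rate $n^{-1/2}$. Here smaller steps do not. Our lower bound uses sample-specific coordinates, a standard device in stochastic convex optimization (see Amir et al., 2021). It contrasts with Kovačević et al. (2026), who exhibit single-index problems on which data reuse helps.

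## 2 Problem setting and background

We use the model of Kakade et al. (2011). The samples $(x_i,y_i)_{i=1}^n$ are i.i.d. in $\mathcal X\times[0,1]$, where $\mathcal X\subseteq\mathbb R^d$, and $\mathbb E[y\mid x]=u(\langle\theta,x\rangle)$ for an unknown $\theta$. The excess risk of a hypothesis $h$ is
$$\varepsilon(h)=\mathbb E\big(h(x)-u(\langle\theta,x\rangle)\big)^2 .$$
Its empirical version is $\hat\varepsilon(h)$, and $\zeta(h)=\max\{\varepsilon(h),\hat\varepsilon(h)\}$.

We consider pseudogradients that are functions of the preactivation. The search direction is
$$F(w)=\frac1n\sum_{i=1}^n\big(y_i-u(\langle w,x_i\rangle)\big)\,\xi(\langle w,x_i\rangle)\,x_i .$$
With $\psi^*$ the convex conjugate of $\psi$, the Reflectron is
$$p_{t+1}=p_t+\lambda F(\hat\theta_t),\qquad \hat\theta_t=\nabla\psi^*(p_t),\qquad p_0=0, \tag{1}$$
and its hypothesis is $h_t(x)=u(\langle\hat\theta_t,x\rangle)$. This is the iteration of Boffi et al. for unconstrained differentiable potentials and for the entropy on the simplex. Other constraints may be absorbed into $\psi$, which amounts to lazy projection. The choice $\xi=u'$ gives mirror descent on the square loss. The choice $\xi=1$ with $\psi=\frac12\|\cdot\|_2^2$ gives the GLM-tron.

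**Notation.** The matrix $X$ has rows $x_i^\top$, and $\nu=y-u(X\theta)$ is the vector of label errors. Products and scalar functions of vectors in $\mathbb R^n$ are taken entrywise. We write $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$, with norm $\|\cdot\|_n$. For a standard Gaussian vector $g\in\mathbb R^n$, set
$$\mathcal G(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle_n,\qquad \eta=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\Big\|\frac1n\sum_ig_ix_i\Big\|_* .$$
We write the Bregman divergence with its second argument in dual coordinates:
$$D(w,p)=\psi(w)+\psi^*(p)-\langle p,w\rangle .$$

## 3 Continuous-time theory

The main ideas are clearest for the flow
$$\dot p_t=F(\hat\theta_t),\qquad\hat\theta_t=\nabla\psi^*(p_t),\qquad p_0=0. \tag{2}$$
Our statements apply to every absolutely continuous solution. We make two assumptions.

**Assumption 3.1.** The potential $\psi:\mathbb R^d\to[0,\infty]$ is lower semicontinuous, has minimum $0$, and is $1$-strongly convex for a norm $\|\cdot\|$ on its domain $\mathcal M$. The features satisfy $\|x\|_*\le1$ in the dual norm. The number $W\ge1$ satisfies $2\psi(\theta)<W^2$.

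Other feature bounds and convexity constants reduce to these by rescaling the norm, the potential and time. Fix a compact interval $I$ that contains $\langle w,x\rangle$ whenever $x\in\mathcal X$, $w\in\mathcal M$ and $\|w-\theta\|\le W$.

**Assumption 3.2.** There are constants $L,B\ge1\ge\gamma>0$ such that $u:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz, and $\xi:\mathbb R\to[0,B]$ is Borel. On $I$, we have $\xi\ge\gamma$ and $u(b)-u(a)\ge\gamma(b-a)$ for $a\le b$.

For mirror descent, both lower bounds say that $u'\ge\gamma$ on $I$. The symbol $\lesssim$ hides constants that depend only on $L,B,\gamma$. Define
$$\omega(r)=\sup\{|\xi(a)-\xi(b)|:a,b\in I,\ |a-b|\le r\}.$$
Subdividing an interval gives $\omega(Ar)\le(A+1)\omega(r)$ for all $A,r>0$.

### 3.1 Implicit regularization

Fix the features and two parameters $\kappa\ge n^{-1/2}$ and $\rho>0$. For $w\in\mathcal M$, define
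$$\pi(w)=\operatorname*{argmin}_{w'}\Big\{\psi(w')+\frac{\kappa^2}2\|X(w-w')\|_2^2\Big\},$$
$$r(w)=X(w-\pi(w)),\qquad m(w)=\psi(w)-\psi(\pi(w)).$$
Thus $\pi(w)$ is a regularized fit to the predictions of $w$, and $m(w)$ is the potential that this fit discards. In Euclidean geometry, $m(w)$ is within a factor of two of $w^\top(\mathrm{Id}+\kappa^2X^\top X)^{-1}w$.

We will show that, with $\rho$ of order $T/n$, the flow remains in
$$\mathcal W=\{w\in\mathcal M:m(w)\le n\rho^2\}$$
until it has found a good predictor. First we show that this set resolves $\xi$ only at scale $\rho$. Let $\bar\xi$ be $\xi$ composed with the projection onto $I$, and put $\xi_w=\bar\xi(Xw)$.

**Lemma 3.1.** *Every $w\in\mathcal W$ satisfies $\|r(w)\|_n\le\rho/\kappa$. Moreover, for every $v\in\mathbb R^n$,*
$$\mathcal G(r(\mathcal W))\le9\rho,\qquad \mathcal G(\{\xi_wv:w\in\mathcal W\})\le\big(3B\kappa+4\omega(\rho)\big)\|v\|_n .$$

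The proof covers $\mathcal W$ by random Bregman balls. It combines Gaussian perturbation, as in PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002), with the duality argument of Kakade et al. (2008).

*Proof.* By optimality, $q(w)=\kappa^2X^\top r(w)$ is a subgradient of $\psi$ at $\pi(w)$. Hence
$$D(\pi(w),q(w))=0,\qquad m(w)=D(w,q(w))+\kappa^2\|r(w)\|_2^2. \tag{3}$$
This gives the first claim. For $b\in\mathbb R^n$, define the cell
$$S_b=\{w\in\mathcal W:D(w,X^\top b)+D(\pi(w),X^\top b)\le4n\rho^2\}.$$

Fix $w\in\mathcal W$, and let $Q=N(\kappa^2r(w),\rho^2\mathrm{Id})$ and $P=N(0,\rho^2\mathrm{Id})$. By (3) and Lemma A.1, the sum of divergences above has mean at most $2n\rho^2$ under $b\sim Q$. Markov's inequality gives $Q(w\in S_b)\ge1/2$. Also,
$$\mathbb E_P(dQ/dP)^2=\exp\big(\kappa^4\|r(w)\|_2^2/\rho^2\big)\le e^{n\kappa^2}.$$
By Cauchy–Schwarz, $P(w\in S_b)\ge e^{-n\kappa^2}/4$.

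Now let $\phi:\mathcal W\to\mathbb R^n$ satisfy $\|\phi(w)\|_n\le R$. We claim that
$$\mathcal G(\phi(\mathcal W))\le\sup_b\mathcal G(\phi(S_b))+3\kappa R. \tag{4}$$
It suffices to treat finite subsets of $\mathcal W$. Let $Z$ and $Z_b$ be the maxima of $\langle g,\phi(w)\rangle_n$ over such a subset and over its intersection with $S_b$, where $\max\emptyset=-\infty$. For $\tau>0$, the bound on $P(w\in S_b)$ gives
$$e^{\tau Z}\le4e^{n\kappa^2}\,\mathbb E_{b\sim P}\,e^{\tau Z_b}.$$
Gaussian concentration gives $\mathbb E_ge^{\tau Z_b}\le\exp(\tau\mathbb E_gZ_b+\tau^2R^2/(2n))$. By Jensen's inequality,
$$\mathbb EZ\le\sup_b\mathbb E_gZ_b+\frac{n\kappa^2+\log4}\tau+\frac{\tau R^2}{2n}.$$
Optimizing $\tau$ and using $n\kappa^2\ge1$ proves (4).

It remains to bound a single cell. For any $w$ and $p$, the Fenchel–Young inequality gives
$$\tau n\langle g,vXw\rangle_n\le D(w,p)+\psi^*\big(p+\tau X^\top(gv)\big)-\psi^*(p).$$
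By Lemma A.1, the last difference has mean at most $\tau^2n\|v\|_n^2/2$. Optimizing $\tau$ yields
$$\mathcal G(\{vXw:D(w,p)\le4n\rho^2\})\le3\rho\|v\|_n. \tag{5}$$
Apply (5) to $w$ and to $\pi(w)$, with $v=\pm(1,\dots,1)$. This gives $\mathcal G(r(S_b))\le6\rho$, and (4) with $R=\rho/\kappa$ gives the second claim.

Finally, let
$$\tilde\xi(a)=\inf_{a'}\big\{\bar\xi(a')+\omega(\rho)|a-a'|/\rho\big\}.$$
This function is $\omega(\rho)/\rho$-Lipschitz and satisfies $\bar\xi-\omega(\rho)\le\tilde\xi\le\bar\xi$. Replacing $\bar\xi$ by $\tilde\xi$ changes the complexity of $\{\xi_wv:w\in S_b\}$ by at most $\omega(\rho)\|v\|_n$. After this replacement, the Sudakov–Fernique inequality and (5) bound it by $3\omega(\rho)\|v\|_n$. Apply (4) with $R=B\|v\|_n$. ∎

The next lemma controls the label errors even when the weights and the test direction both depend on them.

**Lemma 3.2.** *There is $c_0=c_0(B)$ with the following property. Let $\delta\in(0,1)$, and suppose that $\kappa^2\ge W\eta+\omega(\rho)^2+\log(3/\delta)/n$. With probability at least $1-2\delta/3$ over the labels, for all $w,w'\in\mathcal W$ and $v\in\mathbb R^d$,*
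$$\langle\nu\xi_w,Xv\rangle_n\le c_0\big(\kappa^2\|v\|/W+\kappa\|Xv\|_n\big), \tag{6}$$
$$\langle\nu\xi_w,r(w')\rangle_n\le c_0\rho. \tag{7}$$

*Proof.* Let $V\subset\mathbb R^n$ depend only on the features, contain $0$, and satisfy $\|a\|_n\le R$ for all $a\in V$. Combine Lemma 3.1, Theorem A.1 and Lemma A.2. With probability at least $1-\delta/3$,
$$\sup_{w\in\mathcal W,\,a\in V}\langle\nu,\xi_wa\rangle_n\le C(B)\big(\mathcal G(V)+\kappa R\big).$$

For (6), take $V=\{Xv:\|v\|\le W,\ \|Xv\|_n\le\kappa\}$. Here $\mathcal G(V)\le W\eta\le\kappa^2$ and $R=\kappa$. A general $v$ is handled by scaling.

For (7), take $V=r(\mathcal W)$, so that $\mathcal G(V)\le9\rho$ and $R=\rho/\kappa$. This set contains $0$ because $\pi$ fixes the minimizer of $\psi$. ∎

We can now state the regularization property. Put
$$\mathcal K=\{w\in\mathcal W:\|w-\theta\|\le W\},\qquad c_1=2c_0+4LB/\gamma .$$
For $w\in\mathcal K$, all preactivations lie in $I$, so $\xi_w=\xi(Xw)$.

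**Lemma 3.3.** *The map $p\mapsto m(\nabla\psi^*(p))$ is continuous. Suppose further that (7) holds, $\rho=c_1T/n$ and $\kappa^2\ge W^2/T$. Let $t\le T$, and let $w:[0,t)\to\mathcal K$ be a measurable path with*
$$\int_0^t\|X(w(s)-\theta)\|_n^2\,ds\le2W^2/\gamma^2 .$$
*Then $p=\int_0^tF(w(s))\,ds$ satisfies $m(\nabla\psi^*(p))\le n\rho^2/2$.*

*Proof.* The maps $\nabla\psi^*$ and $\pi$ are Lipschitz by strong convexity. For $w=\nabla\psi^*(p)$, we have
$$\psi(w)=\langle p,w\rangle-\psi^*(p),\qquad \psi(\pi(w))=\langle q(w),\pi(w)\rangle-\psi^*(q(w)).$$
Both expressions are continuous in $p$, which proves the first claim.

Let $f(s)=u(Xw(s))-u(X\theta)$. For every $w'\in\mathcal W$, (7) and Cauchy–Schwarz give
$$\begin{aligned}
\langle p,w'-\pi(w')\rangle&=\int_0^t\big\langle(\nu-f(s))\xi_{w(s)},r(w')\big\rangle_n\,ds\\
&\le c_0\rho T+LB\,\frac\rho\kappa\,\frac{W\sqrt{2T}}\gamma\le\frac{c_1\rho T}2=\frac{n\rho^2}2 .
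\end{aligned}$$
Consider $w_a=\nabla\psi^*(ap)$ for $a\in[0,1]$. Since $ap$ is a subgradient of $\psi$ at $w_a$,
$$m(w_a)\le a\langle p,w_a-\pi(w_a)\rangle .$$
Thus $m(w_a)\le n\rho^2$ implies $m(w_a)\le n\rho^2/2$. The function $a\mapsto m(w_a)$ is continuous and vanishes at $0$, so it never exceeds $n\rho^2/2$. ∎

### 3.2 Statistical guarantees

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and fix $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the flow (2) has a time $t\le T$ at which*
$$\zeta(h_t)\lesssim W\eta+\frac{W^2}T+\omega\Big(\frac Tn\Big)^2+\sqrt{\frac{\log(3/\delta)}n}. \tag{8}$$

*Proof.* Set
$$\rho=\frac{c_1T}n,\qquad\kappa^2=W\eta+\frac{W^2}T+\omega(\rho)^2+\frac{\log(3/\delta)}n .$$
Then $\omega(\rho)\lesssim\omega(T/n)$. We may assume $\kappa\le1$, since $\zeta\le1$ always. Work on the events of Lemmas 3.2 and A.3.

Write $\Delta_t=X(\hat\theta_t-\theta)$ and $f_t=u(X\hat\theta_t)-u(X\theta)$. Let $[0,t_1]\subseteq[0,T]$ be the largest initial interval on which
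$$D(\theta,p_t)\le W^2/2\qquad\text{and}\qquad m(\hat\theta_t)\le n\rho^2 .$$
Both inequalities are strict at $t=0$. On this interval, $\hat\theta_t\in\mathcal K$ by Lemma A.1. Hence (6) gives, almost everywhere,
$$\frac d{dt}D(\theta,p_t)=\big\langle(\nu-f_t)\xi_{\hat\theta_t},\Delta_t\big\rangle_n\le-\gamma^2\|\Delta_t\|_n^2+c_0\big(\kappa^2+\kappa\|\Delta_t\|_n\big).$$
Choose $c_2\ge2/\gamma$, depending only on $c_0$ and $\gamma$, so that the right side is at most $-\gamma^2\|\Delta_t\|_n^2/4$ whenever $\|\Delta_t\|_n>c_2\kappa$.

Suppose that $\|\Delta_t\|_n>c_2\kappa$ throughout $[0,t_1]$. Then $D(\theta,p_{t_1})\le\psi(\theta)<W^2/2$ and
$$\int_0^{t_1}\|\Delta_t\|_n^2\,dt\le2W^2/\gamma^2 .$$
Lemma 3.3 gives $m(\hat\theta_{t_1})\le n\rho^2/2$. Both defining inequalities are therefore strict at $t_1$, which forces $t_1=T$. But then
$$c_2^2\kappa^2T\le2W^2/\gamma^2\le2\kappa^2T/\gamma^2,$$
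contradicting the choice of $c_2$.

Thus some $t\le t_1$ has $\hat\varepsilon(h_t)\le L^2c_2^2\kappa^2$. Since $\|\hat\theta_t-\theta\|\le W$, Lemma A.3 transfers this bound to $\varepsilon(h_t)$. ∎

The geometry enters (8) through $W$ and $\eta$, as it does for constant $\xi$. The scale $T/n$ at which $\xi$ is examined is the same for every potential.

## 4 Discrete-time algorithms

Discretization preserves Theorem 3.1, and the step size need not depend on the regularity of $\xi$. The remaining proofs are in Appendix B.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and fix $0<\lambda\le1/(2LB)$, $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, some iterate $t\le T/\lambda$ of (1) satisfies (8).*

We record two consequences, under the same assumptions and with the same probability.

**Corollary 4.1 (Hölder pseudogradients).** *If $\omega(r)\le r^\alpha$ for some $\alpha\in(0,1]$, then some iterate satisfies*
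$$\zeta(h_t)\lesssim W\eta+\Big(\frac{W^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\sqrt{\frac{\log(3/\delta)}n}.$$

**Corollary 4.2 (Steep pseudogradients).** *If $\omega(r)\le Lr/\beta$ for some $\beta>0$, then some iterate satisfies*
$$\zeta(h_t)\lesssim W\eta+\Big(\frac{W^2}{\beta n}\Big)^{2/3}+\sqrt{\frac{\log(3/\delta)}n}.$$

In Euclidean geometry, $\eta\le n^{-1/2}$. For the entropy on the simplex, one may take $I=[-1,1]$ and $W^2=3\log d$, and $\eta\le\sqrt{2\log(2d)/n}$. In both cases, Corollary 4.1 with $\alpha\ge1/2$ recovers the rate that Boffi et al. obtain for constant $\xi$.

Corollary 4.2 also gives a remedy for rough activations. If $u'\ge\gamma$ almost everywhere on a neighborhood of $I$, use the difference quotient $\xi(z)=(u(z+\beta)-u(z))/\beta$. The width $\beta=n^{-1/4}$ is enough for the Euclidean rate $n^{-1/2}$.

## 5 Lower bounds

We now take $\psi=\frac12\|\cdot\|_2^2$. Call a distribution *admissible* if it follows the model of Section 2, in any dimension, with $\|x\|_2\le1$ and $\|\theta\|_2<3$. We may then take $W=3$ and $I=[-6,6]$. In addition to Assumption 3.2, we require the irregular part of $\xi$ to be monotone and located well inside $I$.

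**Assumption 5.1.** On $I$, we have $\xi=\xi_0+\xi_1$, where $\xi_1$ is $H$-Lipschitz, and $\xi_0$ is monotone and constant on each of $[-6,-1]$ and $[1,6]$.

In this section, hidden constants and the threshold $n_0$ depend only on $L,B,\gamma,H$. In particular, $u$ and $\xi$ may vary with $n$.

**Theorem 5.1.** *Let Assumptions 3.2 and 5.1 hold, and let $n\ge n_0$.*

*(i) There is an admissible distribution for which, with probability at least $0.9$, we have $\inf_t\varepsilon(h_t)\gtrsim n^{-1/2}$ for every $\lambda\le1/(2LB)$.*

*(ii) Suppose that $s\in[n^{-1/4},1]$ and $z_0\in[-1,1]$ satisfy*
$$\Big|\xi_0\Big(z_0+\frac1{ns^2}\Big)-\xi_0\Big(z_0-\frac1{ns^2}\Big)\Big|\ge s. \tag{9}$$
*There is an admissible distribution for which, with probability at least $0.9$, we have $\inf_t\varepsilon(h_t)\gtrsim s^2$ for every $\lambda\le1/(2LB)$ such that*
$$\lambda ns^3(z_0^2+s^2)\le1. \tag{10}$$

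In the construction, a group of samples drifts slowly toward a target just beyond $z_0$. Before the group can cross $z_0$, its high and low labels have separated. The pseudogradient weights the two halves unequally, which stops the drift. A second group overfits while the first is still held in place, so no stopping time is good.

**Corollary 5.1 (Exact rate).** *Let Assumptions 3.2 and 5.1 hold, let $n\ge n_0$ and $\lambda\le1/(2n)$, and put*
$$\mathcal E_n(\xi)=n^{-1/2}+\inf_{T\ge1}\big\{1/T+\omega(T/n)^2\big\}.$$
*Every admissible distribution satisfies $\inf_t\varepsilon(h_t)\lesssim\mathcal E_n(\xi)$ with probability at least $0.9$. Some admissible distribution satisfies $\inf_t\varepsilon(h_t)\gtrsim\mathcal E_n(\xi)$ with probability at least $0.9$.*

Much larger steps are covered when the irregularity is at the origin. Let $\phi$ be continuous and nondecreasing, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. On $I$, define
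$$u_\phi(z)=\frac12+\frac1{32}\int_0^z(1+\phi(a))\,da .$$
Extend it to a $C^1$ map $\mathbb R\to(0,1)$ with derivative in $(0,1]$. With $\xi=u_\phi'$, iteration (1) is ordinary gradient descent. Our assumptions hold with $L=B=1$, $\gamma=1/32$ and $H=0$.

**Corollary 5.2 (Gradient descent).** *Let $n\ge n_0$ and $\lambda\le1/2$. In each case below, some admissible distribution gives the stated bound with probability at least $0.9$.*

*(a) If $\phi(z)=z^\alpha$ on $[0,1]$, with $0<\alpha<1/2$, then*
$$\inf_t\varepsilon(h_t)\gtrsim\min\big\{n^{-2\alpha/(2\alpha+1)},\,(\lambda n)^{-2/5}\big\}.$$

*(b) If $\phi(z)=\min\{z/\beta,1\}$ on $[0,1]$, with $0<\beta\le1$, then*
$$\inf_t\varepsilon(h_t)\gtrsim\min\big\{1,\,(\beta n)^{-2/3},\,(\lambda n)^{-2/5}\big\}.$$

Thus no step size $\lambda\le1/2$ gives the rate $n^{-1/2}$ when $\alpha<1/2$ or $\beta=o(n^{-1/4})$. Corollary 4.1 is sharp at all these step sizes when $\alpha\ge1/3$, and so is Corollary 4.2 when $\beta\ge n^{-2/5}$.

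By contrast, a single stochastic pass attains $n^{-1/2}$ with the same pseudogradients (Boffi et al., 2020, Theorem 5.1). The loss is caused by reusing the labels.

## 6 Conclusions and future directions

We have shown that the regularity of the pseudogradient sets the rate at which a full-batch method learns a noisy neuron. Its contribution is at most of order $\omega(T/n)^2$ in every strongly convex geometry. This is exact for essentially monotone pseudogradients in Euclidean geometry with small steps.

Three questions remain. First, for constant step sizes and $\alpha<1/3$, our bounds leave a gap between $n^{-2/5}$ and $n^{-2\alpha/(2\alpha+1)}$. Large steps might help by jumping over the region where the drift stops. Second, our upper bound uses a positive lower bound on the slope of $u$, and activations with flat regions may have a different threshold. Third, Lemma 3.3 uses neither convexity of the loss nor stability of the dynamics, so an analogue for multilayer models may be within reach.

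## References

- I. Amir, T. Koren and R. Livni (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- I. Amir, R. Livni and N. Srebro (2022). Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.
- P. Bartlett and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.
- N. Boffi, S. Tu and J.-J. Slotine (2020). The role of optimization geometry in single neuron learning. arXiv:2006.08575.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- D. Foster, A. Sekhari and K. Sridharan (2018). Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.
- S. Frei, Y. Cao and Q. Gu (2020). Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426.
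- S. Kakade, A. Kalai, V. Kanade and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
- S. Kakade, K. Sridharan and A. Tewari (2008). On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NeurIPS*.
- F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.
- J. Langford and J. Shawe-Taylor (2002). PAC-Bayes & margins. *NeurIPS*.
- Y. Lei and Y. Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
- A. Maurer (2016). A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science* 650; arXiv:1411.2635.
- S. Mei, Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46.
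- K. Nikolakakis, F. Haddadpour, A. Karbasi and D. Kalogerias (2022). Beyond Lipschitz: sharp generalization and excess risk bounds for full-batch GD. arXiv:2204.12446.
- S. Paik, K. Zhou, M. Telgarsky and R. Tibshirani (2025). Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
- S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren (2026). Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431.
- T. Vaškevičius, V. Kanade and P. Rebeschini (2020). The statistical complexity of early-stopped mirror descent. arXiv:2002.00189.
- T. Wegel, G. Kur and P. Rebeschini (2025). Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.

## A Preliminary results

The first lemma collects consequences of the duality between strong convexity and smoothness.

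**Lemma A.1.** *Under Assumption 3.1, $\psi^*$ is finite and differentiable, and*
$$D(w,p)\ge\tfrac12\|w-\nabla\psi^*(p)\|^2,\qquad \psi^*(p+q)\le\psi^*(p)+\langle q,\nabla\psi^*(p)\rangle+\tfrac12\|q\|_*^2 .$$
*Moreover, $\mathbb E\,\psi^*(p+X^\top(gv))\le\psi^*(p)+\frac12\|v\|_2^2$ for every $v\in\mathbb R^n$.*

*Proof.* The displayed inequalities are standard. For the last claim, add the terms $g_iv_ix_i$ one at a time and use the second inequality. Each linear term has conditional mean zero. ∎

The following is Maurer's chain rule, applied to the linear maps $v\mapsto av$ with base point $0$. It extends from finite to bounded sets by approximation.

**Theorem A.1 (Maurer, 2016, Theorem 2).** *There is a universal constant $C$ such that, for nonempty $U\subseteq[0,B]^n$ and bounded $V\subset\mathbb R^n$ containing $0$,*
$$\mathcal G(\{av:a\in U,v\in V\})\le CB\,\mathcal G(V)+C\sup_{v\in V}\|v\|_n\cdot\sup_{\|v\|_n=1}\mathcal G(\{av:a\in U\}).$$

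**Lemma A.2.** *Condition on the features, and fix a bounded set $A\subset\mathbb R^n$. With probability at least $1-\delta/3$,*
$$\sup_{a\in A}\langle\nu,a\rangle_n\le2\mathcal G(A)+\sup_{a\in A}\|a\|_n\sqrt{2\log(3/\delta)/n}.$$

*Proof.* The $\nu_i$ are independent and centered, and each ranges over an interval of length one. Symmetrization, contraction and the comparison of Rademacher with Gaussian averages bound the mean by $\sqrt{\pi/2}\,\mathcal G(A)$. The supremum is a convex function of $y\in[0,1]^n$ with Lipschitz constant at most $\sup_a\|a\|_n/\sqrt n$. Apply the concentration inequality for convex Lipschitz functions (Boucheron et al., 2013, Theorem 6.10). ∎

**Lemma A.3.** *With probability at least $1-\delta/3$, every $h=u(\langle w,\cdot\rangle)$ with $\|w-\theta\|\le W$ satisfies*
$$\varepsilon(h)\le\hat\varepsilon(h)+6LW\eta+\sqrt{\log(3/\delta)/(2n)}.$$

*Proof.* The excess loss lies in $[0,1]$ and is $2L$-Lipschitz in $\langle w-\theta,x\rangle$. This linear class has Rademacher complexity at most $\sqrt{\pi/2}\,W\eta$. Apply bounded differences, symmetrization and contraction (Bartlett and Mendelson, 2002). ∎

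## B Omitted proofs

### B.1 Proof of Theorem 4.1

Replace $T$ by $N\lambda\in[T/2,T]$, where $N=\lfloor T/\lambda\rfloor$. Use the parameters, events and notation from the proof of Theorem 3.1, again assuming $\kappa\le1$. Write $D_t=D(\theta,p_t)$ and $\xi_t=\xi(X\hat\theta_t)$.

Suppose that $\hat\theta_t\in\mathcal K$. Taking the supremum of (6) over $\|v\|\le1$ gives
$$\big\|\tfrac1nX^\top(\nu\xi_t)\big\|_*\le2c_0\kappa .$$
Assumption 3.2 gives
$$\big\|\tfrac1nX^\top(f_t\xi_t)\big\|_*^2\le\|f_t\xi_t\|_n^2\le LB\langle f_t\xi_t,\Delta_t\rangle_n .$$
By Lemma A.1 and $\lambda LB\le1/2$,
$$\begin{aligned}
D_{t+1}-D_t&\le\lambda\langle(\nu-f_t)\xi_t,\Delta_t\rangle_n+\tfrac{\lambda^2}2\|F(\hat\theta_t)\|_*^2\\
&\le\lambda\Big(-\tfrac{\gamma^2}2\|\Delta_t\|_n^2+c_0\kappa\|\Delta_t\|_n+(c_0+4c_0^2)\kappa^2\Big).
\end{aligned}$$
After enlarging $c_2$, this is at most $-\lambda\gamma^2\|\Delta_t\|_n^2/4$ whenever $\|\Delta_t\|_n>c_2\kappa$.

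Suppose that no $t<N$ has both $\hat\theta_t\in\mathcal K$ and $\|\Delta_t\|_n\le c_2\kappa$. We have $\hat\theta_0\in\mathcal K$. If $\hat\theta_0,\dots,\hat\theta_t\in\mathcal K$ and $t<N$, summation gives
$$D_{t+1}\le W^2/2,\qquad\lambda\sum_{j\le t}\|\Delta_j\|_n^2\le2W^2/\gamma^2 .$$
Apply Lemma 3.3 to the path $w(s)=\hat\theta_{\lfloor s/\lambda\rfloor}$ on $[0,(t+1)\lambda)$. Together with the bound on $D_{t+1}$, it gives $\hat\theta_{t+1}\in\mathcal K$.

By induction, the bound on the sum holds for $t=N-1$. Hence $c_2^2\kappa^2T\le2W^2/\gamma^2$, which is again a contradiction. Lemma A.3 completes the proof. ∎

### B.2 Proofs of Corollaries 4.1 and 4.2

Take $T=(W^2n^{2\alpha})^{1/(2\alpha+1)}$ and $T=(W\beta n)^{2/3}$, respectively. If the second choice is below $1$, the claimed bound exceeds $1$ and is trivial. ∎

### B.3 Proof of Theorem 5.1

We begin with (ii). The substitutions
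$$w\mapsto-w,\qquad y\mapsto1-y,\qquad u(z)\mapsto1-u(-z),\qquad\xi(z)\mapsto\xi(-z)$$
preserve the algorithm and its risk. We may therefore assume that $\xi_0$ is nondecreasing.

Below, $c$ and $C$ are positive constants that depend only on $L,B,\gamma,H$. We choose a small constant $\mu$, then a sufficiently small constant $\tau$, and finally a large $n_0$. Set
$$\ell=\tau s,\qquad\rho=\frac1{ns^2},\qquad\chi=\tfrac12\max\{|z_0|,s\},\qquad a^*=z_0-\mu\ell .$$
We have $\tau n^{-1/4}\le\ell\le\tau$ and $\rho\le n^{-1/2}$. Our order of choices therefore ensures that
$$C(\ell^2+n^{-1/2}+\rho)\le\mu\ell/4 \tag{11}$$
for each of the finitely many constants $C$ below.

**The distribution.** Let $\theta=(a^*/\chi)e_1+e_2$, which has norm less than $3$. Add two disjoint blocks of coordinates, of sizes $100n^2$ and $K=\lceil n\ell^2\rceil$. A sample has one of three equally likely types.

- *Pinned:* $x=\chi e_1+\frac12e_j$, with $j$ uniform in the first block. Independently of $j$, the label is $u(2)$ or $u(-2)$, with mean $u(a^*)$.
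- *Slow:* $x=\chi e_1+\ell e_2$ and $y=u(a^*+\ell)$.
- *Overfit:* $x=e_j$, with $j$ uniform in the second block. The label is $u(0)\pm\gamma$, with an independent fair sign.

This distribution is admissible. Let $\hat p_+$, $\hat p_-$ and $\hat p_S$ be the empirical frequencies of pinned samples with label $u(2)$, pinned samples with label $u(-2)$, and slow samples. Their means are at least $\gamma/6$.

With probability at least $0.98$, all three frequencies are within $10/\sqrt n$ of their means, and no two pinned samples share an index $j$. This follows from Chebyshev's inequality and a union bound. We work on this event.

**The reduced dynamics.** Put
$$a_t=\chi\hat\theta_{t,1},\qquad q_t=a^*+\ell(1-\hat\theta_{t,2}).$$
All pinned samples with label $u(\pm2)$ have the same preactivation, which we write as $z_t^\pm=a_t+b_t^\pm$. Slow samples have preactivation $z_t^S=a^*+\ell+a_t-q_t$. Define
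$$f_t^\pm=\big(u(\pm2)-u(z_t^\pm)\big)\xi(z_t^\pm),\qquad P_t=\hat p_+f_t^++\hat p_-f_t^-,$$
$$S_t=\hat p_S\big(u(a^*+\ell)-u(z_t^S)\big)\xi(z_t^S).$$
Then $a_0=b_0^\pm=0$ and $q_0=a^*+\ell$, and (1) becomes
$$a_{t+1}=a_t+\lambda\chi^2(P_t+S_t),\qquad q_{t+1}=q_t-\lambda\ell^2S_t,\qquad b_{t+1}^\pm=b_t^\pm+\frac\lambda{4n}f_t^\pm .$$
In Steps 1–4, we consider only times with $\lambda t\le n\ell^2$. At these times $|b_t^\pm|\le B\ell^2$.

**Step 1: the preactivations stay in $I$.** Since $u$ is nondecreasing and Lipschitz,
$$f_t^\pm=k_t^\pm(\pm2-z_t^\pm),\qquad S_t=\hat p_Sk_t(q_t-a_t),$$
with $k_t^\pm,k_t\in[0,LB]$. Thus $a_{t+1}$ is a convex combination of $a_t$, $q_t$, $2-b_t^+$ and $-2-b_t^-$. Likewise, $q_{t+1}$ is a convex combination of $q_t$ and $a_t$.

By induction, $|a_t|,|q_t|\le2+B\ell^2$. Hence $z_t^\pm,z_t^S\in I$, and we may take $k_t^\pm,k_t\ge\gamma^2$.

**Step 2: the two labels separate.** The numbers $2-z_t^+$ and $z_t^-+2$ are each at least $-2B\ell^2$, and their sum is at least $4-2B\ell^2$. Therefore $f_t^+-f_t^-\ge4\gamma^2-C\ell^2\ge\gamma^2$, and
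$$z_t^+-z_t^-\ge\frac{\gamma^2\lambda t}{4n}.$$
In particular, $J_t:=\xi_0(z_t^+)-\xi_0(z_t^-)$ is nonnegative. The separation is at least $3\rho$ once
$$\lambda t\ge T_1:=\frac{12n\rho}{\gamma^2}=\frac{12\tau^2}{\gamma^2\ell^2}.$$

**Step 3: the separation creates a barrier.** Decompose
$$\begin{aligned}
P_t={}&\xi(z_t^-)\Big[\hat p_+\big(u(2)-u(z_t^+)\big)+\hat p_-\big(u(-2)-u(z_t^-)\big)\Big]\\
&+\hat p_+\big(u(2)-u(z_t^+)\big)\big(\xi(z_t^+)-\xi(z_t^-)\big).
\end{aligned}$$
The square bracket is within $C(\ell^2+n^{-1/2})$ of $\frac13(u(a^*)-u(a_t))$. The second line is at least $cJ_t-C\ell^2$. Indeed, if $z_t^+\le3/2$, then $\hat p_+(u(2)-u(z_t^+))\ge c$. Otherwise $z_t^->1$ and $J_t=0$. In both cases, $\xi_1$ contributes at most $C\ell^2$ in absolute value. By (11),
$$P_t\ge cJ_t-LB(a_t-a^*)_+-\mu\ell .$$

Let $v_t=z_t^--z_0+\rho$. Again by (11),
$$|a_t-a^*-\mu\ell-v_t|\le\mu\ell/4. \tag{12}$$
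The increment of $b_t^-$ has absolute value at most $\lambda B/(4n)\le\lambda\chi^2B\rho$. Combining these estimates gives
$$v_{t+1}\ge v_t+\lambda\chi^2\big(S_t+cJ_t-LB(v_t)_+-C\mu\ell\big). \tag{13}$$
If $q_t\ge a^*$, then (12) also gives $S_t\ge-LB(v_t)_+-C\mu\ell$. We obtain three implications.

(A) *If $v_t\ge0$ and $q_t\ge a^*$, then $v_{t+1}\ge-\rho$.* Since $2LB\lambda\chi^2\le1$, (13) gives $v_{t+1}\ge-C\mu\lambda\chi^2\ell$. Condition (10) gives $\lambda\chi^2\ell\le\tau\rho$.

(B) *If $v_t\le0$ and $q_t\ge a^*+\ell/2$, then $v_{t+1}-v_t\ge\lambda\chi^2S_t/2>0$.* Here $q_t-a_t\ge\ell/4$ by (12), so $S_t\ge c\ell$. For small $\mu$, the term $C\mu\ell$ in (13) is at most $S_t/2$.

(C) *If $-\rho\le v_t\le0$, $q_t\ge a^*$ and $\lambda t\ge T_1$, then $v_{t+1}\ge v_t$.* Here $z_t^-\le z_0-\rho$, and Step 2 gives $z_t^+\ge z_0+\rho$. By (9), $J_t\ge s=\ell/\tau$, so $cJ_t$ dominates the negative terms in (13).

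**Step 4: early iterates have large risk.** Let $t_0$ be the first time at which $v_t\ge-\rho$, with $t_0=\infty$ if there is none in the range under consideration.

We first show that $q_t\ge a^*+3\ell/4$ for $t\le t_0$. Suppose this holds through some time $t<t_0$. Summing (B), and using $v_t-v_0\le|z_0|\le2\chi$ and $\ell/\chi\le2\tau$, gives
$$q_0-q_t=\lambda\ell^2\sum_{j<t}S_j\le\frac{2\ell^2}{\chi^2}(v_t-v_0)\le8\tau\ell .$$
One further step lowers $q_t$ by at most $\lambda B\ell^2\le\tau\ell$. Thus $q_{t+1}\ge q_0-9\tau\ell\ge a^*+3\ell/4$, which closes the induction.

Next we show that, for $t\ge t_0$,
$$v_t\ge-\rho,\qquad q_t\ge a^*+\mu\ell/2. \tag{14}$$
This holds at $t_0$. Suppose it holds from $t_0$ through $t$. By (11) and (12), $a_j\ge a^*+\mu\ell/2$ at all these times $j$. The bound on $q_{t+1}$ follows because it is a convex combination of $q_t$ and $a_t$.

At the same times, $q_{j+1}-a^*\ge(1-LB\lambda\ell^2)(q_j-a^*)$. If $\lambda t<T_1$, this implies
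$$q_t-a^*\ge\frac{3\ell}4\big(1-LB\ell^2T_1\big)\ge\frac\ell2 .$$
One of (A), (B) and (C) therefore applies at time $t$, and $v_{t+1}\ge-\rho$. This proves (14).

Consequently, $q_t-a^*\ge\mu\ell/2$ whenever $\lambda t\le n\ell^2$. A pinned test point has an unseen index with probability at least $1/2$, and its preactivation is then $a_t$. Counting these points and the slow points gives
$$\varepsilon(h_t)\ge\frac{\gamma^2}6\big[(a_t-a^*)^2+(a_t-q_t)^2\big]\ge\frac{\gamma^2}{12}(q_t-a^*)^2\ge c\mu^2\ell^2 .$$

**Step 5: late iterates have large risk.** For an index $j$ in the second block, let $N_j$ be its number of samples and $\bar y_j$ their mean label. The expected count $\bar N=n/(3K)$ lies between $1/(6\ell^2)$ and $1/(3\ell^2)$.

By Chebyshev's inequality, $N_j\notin[\bar N/2,2\bar N]$ with probability at most $24\tau^2$. By Markov's inequality, at least $K/2$ counts lie in this interval, except with probability $48\tau^2$.

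Condition on the features. For each such index, independently, the Paley–Zygmund inequality gives
$$|\bar y_j-u(0)|\ge\frac\gamma{2\sqrt{N_j}}$$
with probability at least $3/16$. Since $K\ge\tau^2\sqrt n$, another application of Chebyshev's inequality shows that at least $K/16$ indices have both properties, with overall probability at least $0.98$.

Fix such an index, and let $\bar z_j\in[-1,1]$ solve $u(\bar z_j)=\bar y_j$. Then $|\bar z_j|\ge\gamma\ell/(2L)$. Its coordinate evolves by
$$\hat\theta_{t+1,j}=\hat\theta_{t,j}+\frac{\lambda N_j}n\big(u(\bar z_j)-u(\hat\theta_{t,j})\big)\xi(\hat\theta_{t,j}).$$
It therefore moves monotonically from $0$ toward $\bar z_j$. For $\lambda t\ge n\ell^2$,
$$|\hat\theta_{t,j}|\ge\big(1-e^{-\gamma^2\lambda tN_j/n}\big)|\bar z_j|\ge\big(1-e^{-\gamma^2/12}\big)|\bar z_j|\ge c\ell .$$
These indices have total test probability at least $1/48$, and their true preactivation is $0$. Hence $\varepsilon(h_t)\ge c\ell^2$ at all late times.

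Neither the distribution nor the two sample events depend on $\lambda$. Steps 4 and 5 prove (ii).

**Part (i).** Use the same construction with $s=n^{-1/4}$, $\chi=a^*=0$ and $\theta=e_2$. Now $a_t=0$ for all $t$. For $\lambda t\le n\ell^2$,
$$\ell\ge q_t\ge\ell(1-LB\lambda\ell^2)^t\ge\ell(1-LB\tau^4)\ge\ell/2 .$$
The slow points therefore contribute risk at least $\gamma^2\ell^2/12$. Step 5 covers all later times. ∎

### B.4 Proof of Corollary 5.1

The upper bound is Theorem 4.1 with $\delta=0.1$ and a nearly optimal $T$.

For the lower bound, let $E\le1+B^2$ be the infimum in the definition of $\mathcal E_n(\xi)$, and put $s^2=E/(17(1+B^2))$. If $s<n^{-1/4}$, apply Theorem 5.1(i).

Otherwise, let $\rho=1/(ns^2)\le sn^{-1/4}$. The choice $T=s^{-2}$ gives
$$\omega(\rho)^2\ge E-s^2\ge16s^2 .$$
Hence $\xi_0$ changes by at least $3s-H\rho\ge s$ on some interval of length at most $\rho$. This interval must meet $[-1,1]$. By monotonicity, any $z_0$ in the intersection satisfies (9). Condition (10) follows from $\lambda\le1/(2n)$. Theorem 5.1(ii) gives a lower bound of order $s^2\gtrsim\mathcal E_n(\xi)$. ∎

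### B.5 Proof of Corollary 5.2

Take $\xi_0=\phi/32$ and $z_0=0$. In cases (a) and (b), respectively, set
$$s=\min\Big\{\tfrac1{32}n^{-\alpha/(2\alpha+1)},\,(\lambda n)^{-1/5}\Big\},\qquad s=\min\Big\{\tfrac1{32},\,\tfrac1{32}(\beta n)^{-1/3},\,(\lambda n)^{-1/5}\Big\}.$$
If $s<n^{-1/4}$, apply Theorem 5.1(i). Otherwise, $\phi(1/(ns^2))\ge32s$ and $\lambda ns^5\le1$. These are (9) and (10), so Theorem 5.1(ii) applies. ∎
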